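# TIE-BREAKING AND THE SIZE OF NETWORK REFORMULATIONS OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that a parametric linear program cannot in general be replaced by a network problem of polynomial size with exactly the same optimal value function. An explicit program with $d$ equations and $2d+2$ variables is given, with its right-hand side as the parameter. Every replacement whose fixed matrix is totally unimodular, or has at most two nonzeros per column, needs $2^{\Omega(d^{1/3})}$ variables. This holds even if the parameter enters both the right-hand side and the objective of the replacement, in any differentiable way. The same bound holds for extended formulations by box-totally dual integral polyhedra, with no limit on the number of constraints. For the traveling salesman problem on $v$ cities the corresponding bounds are $2^{v^{1/6-o(1)}}$.

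The proofs rest on a uniqueness theorem. On a bounded linear image of any of these polyhedra in $n$ variables, $O(\log^3 n)$ secondary objectives, drawn at random from any sufficiently spread list, break all ties with high probability.

## 1. Introduction

Network problems are easier to solve than general linear programs, and their solutions often respond more mildly to changes in the data. It is therefore natural to ask which linear programs can be converted into network problems. Bixby and Cunningham [2] treated conversion by row operations and scaling of variables. Here we allow new variables and constraints, and require only that the optimal value be preserved as the data vary.

We consider the dual pair

$$\mathrm{LP}(b,c)\qquad \min\{cx \mid Ax=b,\ x\ge 0\},$$

$$\mathrm{D}(b,c)\qquad \max\{yb\mid yA\le c\},$$

where $A$ is a fixed real $m\times n$ matrix. The optimal value is denoted by $\omega(b,c)$. Meyer [16] gives three basic continuity properties:

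- $\omega$ is continuous under joint perturbations of $b$ and $c$ that keep it finite;
- the optimal solution set is continuous under objective perturbations exactly when it is a singleton;
- the optimal solution set is always continuous under feasible right-hand-side perturbations.

The first property supplies our notion of reformulation. We say that $A$ *represents* a function $f:\mathbb R^d\to\mathbb R$ if there are maps $b(t)$ and $c(t)$, differentiable at $t=0$, such that

$$\omega(b(t),c(t))=f(t)\quad\text{for all } t \text{ near } 0 .$$

The primal and dual optimal sets at $t=0$ are denoted by $\Omega_P^*$ and $\Omega_D^*$. The functions to be represented are $\pm h_P$, where $h_P(t)=\max\{tp\mid p\in P\}$ and $P$ is a polytope.

Joint perturbation is a powerful device. If only the objective varies, and does so linearly, a representation is an extended formulation, and exponential lower bounds are known for the traveling salesman and matching polytopes [10, 18]. With joint perturbation one can subtract two optimal values, as in the *virtual* extended formulations of Hertrich and Loho [14] (see also [3]). It was recently shown that efficient optimization algorithms yield such formulations, and in particular that the matching polytope has one of polynomial size [20]. The usual lower bounds therefore do not carry over.

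Nor does computational complexity suggest that networks are weaker than general linear programs. The maximum flow problem is P-complete [12], and two-commodity flow is equivalent to linear programming [15].

The obstruction found here comes from the second of Meyer's properties. When the optimal solution is not unique, continuity can be restored by breaking ties with secondary objectives. Section 2 shows that very few of these are needed for a network problem, whatever linear image of the solution is to be made unique. A general linear program may need many. Section 3 shows that this difference survives reformulation, and derives the lower bounds. Section 4 treats polyhedra with arbitrarily many constraints, including all those for which the third property holds with Lipschitz constant less than $\sqrt2$. Section 5 gives bounds for two combinatorial problems, and Section 6 summarizes the results.

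Logarithms are to base 2, and for a problem with $n$ variables we put

$$L=\lceil\log n\rceil+2 .$$

## 2. Uniqueness with respect to successive objective perturbations

Let $U$ be a subspace of $\mathbb R^E$. For $Z,T\subseteq E$, the *restriction* $U[Z]$ consists of the vectors of $U$ that vanish outside $Z$, and the *projection* is $U|_T=\{u_T\mid u\in U\}$. The *matroid of $U$* has as circuits the minimal nonempty supports of vectors of $U$. For matroid terminology see [17].

We call $U$ a *network space* if it is of one of the following types:

(N1) the kernel of a real matrix with at most two nonzeros in each column;

(N2) the row space of such a matrix;

(N3) a space whose matroid is regular, such as the kernel or row space of a totally unimodular matrix.

We say that $U$ has *defect at most $k$* if there is a network space $U_0$ such that $U\cap U_0$ has codimension at most $k$ in both $U$ and $U_0$. This property is preserved by restriction, projection and orthogonal complement (Lemma 3 of the Appendix).

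For example, let $A=A_0+A_1$, where $A_0$ is totally unimodular or has at most two nonzeros per column, and $A_1$ has rank at most $k$. Then $\ker A$ has defect at most $k$. This covers pure and generalized networks with a total of $k$ arbitrary side constraints and side variables.

The *direction space* of a polyhedron is the span of the differences of its points. A polyhedron has *defect at most $k$* if the direction space of each of its nonempty faces, including the polyhedron itself, has defect at most $k$.

Apart from closure under projection, the proof of Theorem 1 uses only the following property of these spaces.

**Lemma 1:** Let $U\subseteq\mathbb R^T$ have defect at most $k$, where $T\ne\emptyset$. Then there are a set $Z\subseteq T$ with $|Z|\ge|T|/12$ and a subspace $V$ of codimension at most $k$ in $U[Z]$, such that $V$ is spanned by vectors with at most $(k+1)(4\log|T|+6)$ nonzeros.

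**Proof:** See Appendix. ▲

For a polytope $R\subseteq\mathbb R^d$ and linear functionals $a_1,\dots,a_s$, let $R(a_1,\dots,a_s)$ be the face obtained by minimizing $a_1$, then minimizing $a_2$ over the result, and so on. For small $\varepsilon>0$ this is the optimal set of the objective $a_1+\varepsilon a_2+\dots+\varepsilon^{s-1}a_s$. By [16, Theorem 13], it is a singleton exactly when the optimal set is continuous at that objective.

A finite list of linear functionals on $\mathbb R^d$ is *spread* if each nonzero vector is annihilated by at most half of its entries.

**Theorem 1:** Let $X\subseteq\mathbb R^n$ be a nonempty polyhedron of defect at most $k$. Let $\pi:\mathbb R^n\to\mathbb R^d$ be an affine map such that $R=\pi(X)$ is bounded. Put

$$s=288(k+1)L^3,$$

and draw $a_1,\dots,a_s$ independently and uniformly from any spread list. Then $R(a_1,\dots,a_s)$ is a singleton with probability at least $1-1/(4n)$.

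**Proof:** After a translation of $R$ we may assume that $\pi$ is linear. After $j$ draws, the points of $X$ that map into $R(a_1,\dots,a_j)$ form a face of $X$. Let $W$ denote the direction space of this face. The space $W$ decreases as $j$ increases, and all functionals drawn so far annihilate $\pi(W)$. We must show that finally $\pi(W)=0$.

We first record an estimate. Fix a subspace $F\subseteq\mathbb R^d$, and let $\delta_j$ be the dimension of the subspace of $F$ annihilated by $j$ fresh draws. While $\delta_j>0$, the next draw lowers it with probability at least $1/2$. The variable that equals $2^{\delta_j}$ when $\delta_j>0$, and $0$ otherwise, therefore shrinks in expectation by a factor of at most $3/4$ at each draw. Hence

$$\Pr[\delta_j>0]\le 2^{\dim F}(3/4)^j\le 2^{\dim F-j/3}. \tag{1}$$

Divide the draws into $8L$ rounds of $36(k+1)L^2$ draws each. After $r$ successful rounds we will have a set $T\subseteq\{1,\dots,n\}$ and a subspace $K\subseteq\mathbb R^d$ such that

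$$|T|\le(11/12)^r n,\qquad \dim K\le rk,\qquad \pi w\in K\ \text{ whenever } w\in W \text{ and } w_T=0. \tag{2}$$

Initially $T=\{1,\dots,n\}$ and $K=0$.

Suppose that (2) holds at the start of a round. Then $w_T\mapsto\pi w+K$ is a well-defined linear map from $W|_T$ to $\mathbb R^d/K$. Lifting and extending it gives a linear map $\sigma:\mathbb R^T\to\mathbb R^d$ with

$$\pi w-\sigma(w_T)\in K\qquad\text{for all } w\in W. \tag{3}$$

For each $J\subseteq T$ with $|J|\le 4(k+1)L$, put

$$F_J=K+\sigma(\mathbb R^J).$$

There are at most $(n+1)^{4(k+1)L}\le 2^{4(k+1)L^2}$ such sets $J$. Since $L\ge2$,

$$\dim F_J\le 8Lk+4(k+1)L\le 6(k+1)L^2 .$$

Call the round *successful* if no nonzero vector of any $F_J$ is annihilated by all the draws of the round. The spaces $F_J$ depend only on earlier draws. By (1), the round fails with probability at most

$$2^{(4+6-12)(k+1)L^2}\le 2^{-2L^2}.$$

Suppose that the round is successful, and let $W'\subseteq W$ be the new direction space. If $T=\emptyset$, then $\pi(W')\subseteq K=F_\emptyset$. Thus $\pi(W')=0$, and we are done.

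Otherwise, the space $U=W'|_T$ has defect at most $k$. Take $Z$ and $V$ from Lemma 1. Let $u$ be one of the sparse vectors spanning $V$, and let $J$ be its support, so that $|J|\le4(k+1)L$. Write $u=w_T$ with $w\in W'$. By (3), $\pi w\in F_J$. All the draws of the round annihilate $\pi w$, so $\pi w=0$, and (3) gives $\sigma(u)\in K$. It follows that $\sigma(V)\subseteq K$.

Now put

$$T'=T\setminus Z,\qquad K'=K+\sigma(U[Z]).$$

Then $|T'|\le\frac{11}{12}|T|$ and $\dim K'\le\dim K+k$. If $w\in W'$ and $w_{T'}=0$, then $w_T\in U[Z]$, so $\pi w\in K'$ by (3). Thus (2) holds for the next round.

Since $(11/12)^8<1/2$, the set $T$ is empty after at most $8(L-1)$ successful rounds, and one further successful round completes the argument. The total probability of failure is at most

$$8L\,2^{-2L^2}\le2^{-L}\le1/(4n).\qquad ▲$$

Theorem 1 is related to the isolation theorems of Fenner, Gurjar and Thierauf [9] for bipartite matching, and of Gurjar, Thierauf and Vishnoi [13] for 0-1 polytopes with totally unimodular faces. The idea of proceeding in rounds, each of which removes short circuits, comes from those papers, and [13] also uses Seymour's decomposition theorem.

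In those papers the objectives act on all $n$ variables, and progress is measured by the length of a shortest circuit. That measure is not available here. Our objectives do not see circuits in the kernel of $\pi$, so short circuits may persist indefinitely. The invariant (2) instead counts the variables needed to determine the image. Allowing an arbitrary $\pi$ is what makes the theorem applicable to reformulations.

We say that $X$ *covers* a polytope $P$ if $\pi(X)=P+Q$ for some affine map $\pi$ and some polytope $Q$. Equivalently,

$$h_P(t)=\max_{x\in X}\,t\,\pi(x)-h_Q(t)\qquad\text{for all } t.$$

No restriction is placed on $Q$. The case $Q=\{0\}$ is an ordinary extended formulation.

We say that $P$ *resists $s$ tie-breaks* if there is a spread list such that $P(a_1,\dots,a_s)$ has more than one point for every sequence of $s$ entries.

**Corollary 1:** If a polyhedron in $\mathbb R^n$ of defect at most $k$ covers $P$, and $P$ resists $s$ tie-breaks, then $s<288(k+1)L^3$.

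**Proof:** We have

$$(P+Q)(a_1,\dots,a_s)=P(a_1,\dots,a_s)+Q(a_1,\dots,a_s). \tag{4}$$

If $s\ge288(k+1)L^3$, Theorem 1 gives a sequence for which the left side is a singleton. Both summands are then singletons. ▲

**Example 1:** For $d\ge2$, identify $\mathbb R^d$ with the polynomials of degree less than $d$, and let

$$P_d=\Big\{p\ \Big|\ p(i)\ge0\ \ (i=1,\dots,2d),\ \ \sum_{i=1}^{2d}p(i)=1\Big\}.$$

This is a polytope. The $2d$ evaluations $p\mapsto p(i)$ form a spread list, because a nonzero $p$ has fewer than $d$ roots.

Let $s=\lfloor d/2\rfloor-1$, and choose any $i_1,\dots,i_s$. As in the classical proof that cyclic polytopes are neighborly, consider

$$\prod_j(\theta-i_j)^2\qquad\text{and}\qquad\theta\prod_j(\theta-i_j)^2 .$$

After scaling, these are two distinct points of $P_d$, and both minimize all the chosen evaluations. Hence $P_d$ resists $\lfloor d/2\rfloor-1$ tie-breaks.

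Put $f_d=h_{P_d}$ and $\gamma_i=(1,i,\dots,i^{d-1})$. By duality,

$$f_d(t)=\min\Big\{z^+-z^-\ \Big|\ (z^+-z^-)\sum_i\gamma_i-\sum_i\lambda_i\gamma_i=t,\ \ z^+,z^-,\lambda\ge0\Big\}. \tag{5}$$

Thus $f_d$ is the optimal value of a program with $d$ equations and $2d+2$ variables, as a function of its right-hand side. ▲

## 3. Reformulations with joint right-hand-side and objective perturbations

The next lemma passes from representations to covers. It is a form of the marginal value formula of Williams [21]. We prove it by the fixed-basis argument of [16, Theorem 1], which does not require the optimal sets to be bounded.

Let $P$ be a polytope with more than one point. A matrix that represents $\pm h_P$ is nonzero. Deleting dependent rows changes neither its kernel nor the function represented, so we assume that it has full row rank.

**Lemma 2:** If $A$ represents $h_P$, then $\Omega_D^*$ covers $P$. If $A$ represents $-h_P$, then $\Omega_P^*$ covers $P$. In either case, if $\ker A$ has defect at most $k$, then $P$ is covered by a polyhedron in $\mathbb R^n$ of defect at most $k$.

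**Proof:** Fix $t$, and write $b_\varepsilon=b(\varepsilon t)$ and $c_\varepsilon=c(\varepsilon t)$. Let $b'(t)$ and $c'(t)$ be their derivatives at $\varepsilon=0$. These are linear in $t$.

Along some sequence $\varepsilon\downarrow0$, a single basis is both primal and dual feasible. Its basic solutions $x_\varepsilon,y_\varepsilon$ converge to basic solutions $x_0\in\Omega_P^*$ and $y_0\in\Omega_D^*$. For all $y\in\Omega_D^*$ and $x\in\Omega_P^*$,

$$yb_\varepsilon=yAx_\varepsilon\le c_0x_\varepsilon=y_0b_\varepsilon,\qquad c_\varepsilon x\ge y_\varepsilon Ax=y_\varepsilon b_0=c_\varepsilon x_0 .$$

Both inequalities are equations at $\varepsilon=0$. Hence $y_0$ maximizes $yb'(t)$ over $\Omega_D^*$, and $x_0$ minimizes $c'(t)x$ over $\Omega_P^*$. Moreover,

$$\omega(b_\varepsilon,c_\varepsilon)-\omega(b_0,c_0)=y_0(b_\varepsilon-b_0)+(c_\varepsilon-c_0)x_\varepsilon .$$

Divide by $\varepsilon$ and use the positive homogeneity of $h_P$. This gives

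$$\pm h_P(t)=\max_{y\in\Omega_D^*}yb'(t)+\min_{x\in\Omega_P^*}c'(t)x=h_R(t)-h_Q(t),$$

where $R$ and $Q$ are linear images of $\Omega_D^*$ and $\Omega_P^*$. Their support functions are finite for every $t$, so they are polytopes. Thus $R=P+Q$ in the first case, and $Q=P+R$ in the second.

The direction space of a face of $\Omega_P^*$ is $(\ker A)[S]$, where $S$ is the set of variables not identically zero on that face. The injective affine map $y\mapsto c_0-yA$ identifies $\Omega_D^*$ with a polyhedron in $\mathbb R^n$. The direction spaces of its faces are, in the same way, restrictions of $(\ker A)^\perp$. The last assertion now follows from Lemma 3. ▲

**Theorem 2:** Suppose that $\ker A$ has defect at most $k$. In particular, $A$ may differ by a matrix of rank at most $k$ from a matrix that is totally unimodular or has at most two nonzeros per column. If $A$ represents $f_d$ or $-f_d$, then

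$$\log n>\frac19\Big(\frac d{k+1}\Big)^{1/3}-3 .$$

**Proof:** The bound is trivial for $d<5$. Otherwise, Lemma 2, Corollary 1 and Example 1 give

$$288(k+1)L^3\ge\lfloor d/2\rfloor\ge 2d/5 .$$

Hence $(k+1)L^3\ge d/729$. Finally, $L<\log n+3$. ▲

Inequalities, free variables and capacities can be removed by the usual transformations, which preserve both classes of matrices and change the size by a constant factor. Because both signs of $f_d$ are covered, the theorem also applies to maximization problems, and by duality to systems with two variables per inequality.

The hypotheses cannot be relaxed very far. Replacing each variable of (5) by a chain of copies, one for each equation, gives a representation with $O(d^2)$ variables and *three* nonzeros per column. Also, the matrix of (5) has rank $d$, so $k=d$ permits a representation with $O(d)$ variables. Theorem 2 shows that polynomial size requires $k=\Omega(d/\log^3d)$. Up to a polylogarithmic factor, therefore, adjoining a network of polynomial size does not reduce the number of general constraints that are needed.

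Fiorini and Pashkovich [11] obtained lower bounds for extended formulations by uncapacitated flows in acyclic networks. Theorem 2 allows capacities, gains, side constraints and joint perturbation, and it applies to a function that already has a very small linear program.

For one sign and one class of matrices, a simpler argument gives the exact exponential order.

**Theorem 3:** If $A$ has at most two nonzeros per column and represents $f_d$, then $m\ge(4/3)^{\lfloor d/2\rfloor-1}$. There is such a matrix with $m\le4^d$.

**Proof:** By Lemma 2 and its proof, $\pi(\Omega_D^*)=P_d+Q$ for a linear map $\pi$.

The direction space of a face of $\Omega_D^*$ is defined by homogeneous equations in at most two variables each. On each connected component of the graph of these equations, the solutions form a space of dimension at most one. The direction space thus has a basis with at most one vector for each component. On passing to a smaller face, components can only merge. Each new basis vector is therefore a combination of old ones, and each old one occurs in at most one such combination.

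Call a basis vector $w$ *active* if $\pi w\ne0$, and suppose there are $\nu$ active vectors. Some entry $a$ of the list in Example 1 annihilates the images of only $\nu_0\le\nu/2$ of them. Pass to the face that minimizes $a\pi$.

Every new active vector is annihilated by $a\pi$. It must therefore involve either one of those $\nu_0$ vectors, or at least two of the other active vectors. The number of active vectors falls to at most

$$\nu_0+(\nu-\nu_0)/2\le3\nu/4 .$$

Initially $\nu\le m$. By (4) and Example 1, $\nu\ge1$ after $\lfloor d/2\rfloor-1$ steps. This proves the lower bound.

For the upper bound, let $p_0,\dots,p_l$ be the vertices of $P_d$. There are at most $4^d$ of them. Then

$$f_d(t)=\max\Big\{y_0\,tp_0+\sum_{j=1}^l y_j\,t(p_j-p_{j-1})\ \Big|\ 1=y_0\ge y_1\ge\dots\ge y_l\ge0\Big\},$$

which is a problem $\mathrm D(b(t),c)$ of the required form. ▲

The special form of the data in Example 1 is not essential.

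**Example 2:** Let $a_1,\dots,a_{2d}$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $P=\{p\mid |a_ip|\le1 \text{ for all } i\}$. Almost surely every $d$ of the $a_i$ are independent, so they form a spread list.

By Donoho [6], there is a constant $\rho\in(0,1)$ with the following property. With probability tending to one, every set of at most $\rho d$ of the $a_i$ is the vertex set of a face of $\operatorname{conv}\{\pm a_i\}$. By polarity, $P$ then resists $\lfloor\r d\rfloor$ tie-breaks. Hence, with probability tending to one, every matrix that represents $\pm h_P$ and whose kernel is a network space has $2^{\Omega(d^{1/3})}$ columns. ▲

## 4. Reformulations with a small modulus of continuity

Corollary 1 counts variables only. It therefore applies to polyhedra described by exponentially many inequalities, about which bounds on extension complexity say nothing. One class of such polyhedra is defined by a continuity property.

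For a polyhedron $X\subseteq\mathbb R^n$, an objective $c$ and an index set $I$, put

$$\Omega(\beta)=\arg\min\{cx\mid x\in X,\ x_I=\beta\}.$$

By [16, Theorem 4], this mapping is continuous relative to the set where it is nonempty. We say that $X$ has *modulus $\kappa$* if the following holds for all $c$ and $I$. Whenever $\beta$ and $\beta'$ differ by $\varepsilon>0$ in one component only, and both optimal sets are nonempty, each point of $\Omega(\beta)$ lies within $\kappa\varepsilon$ of $\Omega(\beta')$ in the maximum norm. Network flow polyhedra, for example, have modulus 1.

**Theorem 4:** Let $X\subseteq\mathbb R^n$ be a polyhedron that has modulus $\kappa<\sqrt2$, or is box-totally dual integral. Then $X$ has defect zero. If $X$ covers $P_d$, then $\log n>\frac19d^{1/3}-3$, whatever the number of constraints defining $X$.

**Proof:** Chervet, Grappe and Robert [4] proved that the affine hull of every face of a box-totally dual integral polyhedron is defined by a totally unimodular matrix. The direction spaces are therefore of type (N3).

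Now suppose that $X$ has modulus $\kappa<\sqrt2$. Let $W$ be the direction space of a face, let $\bar x$ lie in the relative interior of that face, and let $c$ have exactly that face as its optimal set over $X$. Let $z$ be a nonzero vector of $W$ with minimal support, and suppose $z_i\ne0$.

Take $I$ to consist of $i$ and all indices outside the support of $z$. By minimality, $\Omega(\bar x_I)=\{\bar x\}$. A small change $\varepsilon$ in the $i$th fixed value gives the optimal set $\{\bar x+\varepsilon z/z_i\}$. Hence

$$|z_j|\le\kappa|z_i|\qquad\text{for all } j. \tag{6}$$

This bound passes to restrictions and projections of $W$, because their vectors of minimal support are obtained from those of $W$ by dropping coordinates.

Suppose that the matroid of $W$ is not regular. By theorems of Tutte [17], a real-representable matroid that is not regular has a $U_{2,4}$ minor. Thus (6) holds in some plane in $\mathbb R^4$ whose Plücker coordinates $p_{ij}$, $i\neq j$, are all nonzero. The vectors of minimal support in this plane are the multiples of the rows of the skew-symmetric matrix $(p_{ij})$. By (6), any two of the numbers

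$$|p_{12}p_{34}|,\qquad|p_{13}p_{24}|,\qquad|p_{14}p_{23}|$$

have ratio at most $\kappa^2<2$. But the Plücker relation makes the largest equal to the sum of the other two. This contradiction shows that $W$ is of type (N3).

The bound on $n$ follows as in Theorem 2. ▲

The ratio in (6) is the circuit imbalance of $W$. Its connections with sensitivity and regularity are well known, and are surveyed in [8].

Submodular flow polyhedra are box-totally dual integral [7], as are the polytopes of common independent sets of two matroids. Theorem 4 applies to all of these. The matroids or submodular functions need not have short descriptions or be efficiently computable.

## 5. Combinatorial optimization problems

Let $\mathrm{COR}(q)=\operatorname{conv}\{xx^T\mid x\in\{0,1\}^q\}$ be the polytope of quadratic 0-1 programming. Let $\mathrm{TSP}(v)$ be the traveling salesman polytope on $v$ cities.

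**Theorem 5:** Suppose that $P$ is covered by a polyhedron in $\mathbb R^n$ of defect at most $k$, or that $\pm h_P$ is represented by a matrix with $n$ columns whose kernel has defect at most $k$.

(a) If $P=\mathrm{COR}(2q)$, then $288(k+1)L^3\ge q/\log(3q+1)$.

(b) If $P=\mathrm{TSP}(v)$, then $(k+1)L^3=\Omega(\sqrt v/\log v)$.

**Proof:** By Lemma 2 it suffices to consider covers. If $X$ covers $P$, then $X$ covers every affine image of $P$. By (4), every face of $P$ is covered by a face of $X$.

(a) The polytope

$$C=\operatorname{conv}\{zz^T\mid z\in\{0,\pm1\}^q\}$$

is a linear image of $\mathrm{COR}(2q)$, as one sees by writing $z$ as the difference of two 0-1 vectors. On the space of symmetric matrices, consider the functionals

$$Y\mapsto u^TYu,\qquad u\in\{0,1,2,3\}^q .$$

By the Schwartz–Zippel lemma, a nonzero quadratic form vanishes on at most half of this grid. The list is therefore spread.

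Choose any $u_1,\dots,u_s$, where $(3q+1)^s<2^q$. By the pigeonhole principle, two distinct 0-1 vectors have the same inner product with every $u_j$. Let $z$ be their difference. All the chosen functionals are nonnegative on $C$, and they vanish at both $0$ and $zz^T$. Thus $C$ resists $s$ tie-breaks for every $s<q/\log(3q+1)$, and Corollary 1 applies.

(b) By [10], $\mathrm{COR}(2q)$ is a linear image of a face of $\mathrm{TSP}(v')$ for some $v'=O(q^2)$. The same is then true for every $v\ge v'$, since fixing an edge in the tour and contracting it reduces the number of cities by one. Now apply (a) with $q=\Theta(\sqrt v)$. ▲

In particular, the traveling salesman polytope is not a linear image of the polytope of common independent sets of any two matroids on fewer than $2^{v^{1/6-o(1)}}$ elements. It is not even a Minkowski summand of such an image. No assumption from complexity theory is used.

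## 6. Summary

The lower bounds are collected in Table 1.

| Class of reformulation | Where the parameter enters | $P_d$ | $\mathrm{TSP}(v)$ |
|---|---|---|---|
| Totally unimodular matrix | $b$ and $c$ | $2^{\Omega(d^{1/3})}$ | $2^{v^{1/6-o(1)}}$ |
| At most two nonzeros per column | $b$ and $c$ | $2^{\Omega(d^{1/3})}$ † | $2^{v^{1/6-o(1)}}$ |
| Box-totally dual integral polyhedron | objective | $2^{\Omega(d^{1/3})}$ | $2^{v^{1/6-o(1)}}$ |
| Polyhedron of modulus less than $\sqrt2$ | objective | $2^{\Omega(d^{1/3})}$ | $2^{v^{1/6-o(1)}}$ |

† The least size is $2^{\Theta(d)}$ when a minimization problem represents $f_d$ itself.

Table 1. Lower bounds on the number of variables. In the last two rows, the number of constraints is unlimited and the support function of any polytope may be subtracted.

These bounds concern exact reformulations with a fixed constraint matrix. They say nothing about approximations, or about reductions that examine the binary digits of the data. We do not know whether the exponent $1/3$ can be improved in general, or whether Theorem 4 has an analogue for every fixed modulus.

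## Appendix

We begin with the closure properties used above.

**Lemma 3:** Each of the types (N1), (N2) and (N3) is preserved by restriction and projection. The property of having defect at most $k$ is preserved by restriction, projection and orthogonal complement.

**Proof:** For type (N1), restriction deletes columns. To project out one coordinate, eliminate its variable. If the variable occurs in one equation, delete that equation. If it occurs in two, replace them by a nontrivial combination in which it cancels. No column gains nonzeros.

Orthogonal complement exchanges (N1) with (N2), and restriction with projection, so (N2) is also preserved. For (N3), the three operations are deletion, contraction and duality of matroids, all of which preserve regularity. Adjoining an identically zero coordinate also preserves each type, so $U[Z]$ may be regarded as a subspace of either $\mathbb R^Z$ or $\mathbb R^E$.

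If $U\cap U_0$ has codimension at most $k$ in both spaces, then its restriction or projection has codimension at most $k$ in theirs. Finally, $U^\perp\cap U_0^\perp=(U+U_0)^\perp$ has codimension at most $k$ in both complements. ▲

The next lemma reduces regular matroids to their basic pieces. A related use of Seymour's theorem, with the loss of a constant factor, appears in [5].

**Lemma 4:** Let $E$ be a set of distinct nonzero vectors over $GF(2)$ whose matroid is regular, and let $\mu$ be a nonnegative weight function on $E$. Let $\Delta\subseteq E$ be empty, a singleton, or a circuit of three elements. Then there is a set $Y\subseteq E\setminus\Delta$ such that

1. $\mu(Y)\ge\mu(E\setminus\Delta)/4$;
2. $\operatorname{span}Y\cap\operatorname{span}\Delta=0$;
3. the matroid of $Y$ is a direct sum of graphic matroids, cographic matroids and restrictions of $R_{10}$.

**Proof:** We use induction on the rank. Suppose first that $E$ is graphic, cographic or $R_{10}$. Choose a uniformly random linear projection $\varphi$ of $\operatorname{span}E$ onto $\operatorname{span}\Delta$, and put $Y=E\cap\ker\varphi$. Properties 2 and 3 hold. For $e\in E\setminus\Delta$, the vector $\varphi(e)$ is uniformly distributed on $\operatorname{span}\Delta=\Delta\cup\{0\}$, which has at most four elements. Some choice of $\varphi$ therefore gives property 1.

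Otherwise, Seymour's theorem [19] states that the matroid is a 1-, 2- or 3-sum of two regular matroids. In terms of binary vectors, this gives subspaces $V_1,V_2$ of $\operatorname{span}E$ with

$$E\subseteq V_1\cup V_2,\qquad\dim(V_1\cap V_2)\le2,$$

such that, for $\Delta'=(V_1\cap V_2)\setminus\{0\}$, both sets $E_i=(E\cap V_i)\cup\Delta'$ are regular. In the three cases, each summand contributes at least 1, 2 or 4 elements to $E$, while $|\Delta'|$ is 0, 1 or 3. Since the vectors of $E$ are distinct, both $V_i$ are proper subspaces.

The set $\Delta$ lies in one of the two subspaces. Indeed, if it has three elements, two lie in the same subspace and the third is their sum. Say $\Delta\subseteq V_1$.

Give weight zero to the elements of $\Delta'\setminus E$. Apply the induction hypothesis to $(E_1,\Delta)$ and to $(E_2,\Delta')$, obtaining $Y_1$ and $Y_2$, and put $Y=(Y_1\cap E)\cup Y_2$. Property 1 follows from

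$$\mu(E\setminus\Delta)=\mu(E_1\setminus\Delta)+\mu(E_2\setminus\Delta').$$

Also,

$$\operatorname{span}Y_2\cap V_1=\operatorname{span}Y_2\cap\operatorname{span}\Delta'=0 .$$

Since $V_1$ contains both $Y_1$ and $\Delta$, properties 2 and 3 follow. ▲

**Proof of Lemma 1:** Put $\tau=|T|$ and $g=4\log\tau+6$. Call a subset $Z$ of a matroid *short* if it has a basis whose fundamental circuits in $Z$ all have at most $g$ elements. If $Z$ is short in the matroid of $U$, the vectors belonging to these circuits form a basis of $U[Z]$. We first find a short set of size at least $\tau/12$ for each type of network space.

*Type (N1).* We use the ball-growing argument of Awerbuch [1]. Regard the rows of the matrix as vertices, and the columns with two nonzeros as edges. Put all zero columns in $Z$.

Choose a vertex $r$ met by a remaining column. Let $e_j$ be the number of remaining columns whose nonzero rows all lie within distance $j$ of $r$ in the remaining graph. Let $\rho$ be the least $j\ge1$ with $e_{j+1}\le2e_j$. Since $e_1\ge1$, we have $\rho\le1+\log\tau$.

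Put the $e_\rho$ columns inside the ball of radius $\rho$ into $Z$. Discard the other columns that meet the ball, of which there are at most $e_\rho$. Delete the ball and repeat. At the end $|Z|\ge\tau/2$, and columns kept from different balls have disjoint supports.

In each ball, take a breadth-first tree rooted at $r$. Its columns, together with the unit vector of $r$, are linearly independent. Every other column kept from the ball is a combination of at most $2\rho$ tree columns and a multiple of that unit vector. If all these multiples are zero, take the tree as a basis. Otherwise, add to the tree one column whose multiple is nonzero. Each fundamental circuit then has at most $4\rho+2\le g$ elements, so $Z$ is short.

*Type (N2).* Let $S\subseteq T$ contain no circuit of size at most two. By Lemma 3, $U[S]$ is the row space of a matrix with at most two nonzeros per column, and we may take its rows to be independent. Each row has at least three nonzeros, so $\dim U[S]\le2|S|/3$. Thus

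$$\operatorname{rank}S\ge|S|/3\quad\text{whenever } S \text{ contains no circuit of size at most two.} \tag{7}$$

Any matroid satisfying (7) has a short set containing at least a third of its elements. To see this, order the parallel classes by decreasing size, and greedily select an independent set of classes. By (7), at least $j/3$ of the first $j$ classes are selected, for every $j$. Summation by parts shows that the selected classes contain at least a third of the elements that are not loops. Let $Z$ consist of these classes and all the loops. Its fundamental circuits have at most two elements.

*Type (N3).* Put the loops in $Z$. Apply Lemma 4 with $\Delta=\emptyset$ to the simplification of the matroid, weighting each element by the size of its parallel class. Restoring the parallel elements gives a set that contains at least a quarter of the nonloops. Its matroid is a direct sum of graphic matroids, cographic matroids, and parallel extensions of restrictions of $R_{10}$.

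Graphic and cographic matroids are the matroids of spaces of types (N1) and (N2), respectively. The remaining summands satisfy (7), because $R_{10}$ has ten elements, rank five, and no circuit of fewer than four elements. Each summand therefore has a short set containing at least a third of its elements. The union of these sets and the loops is short, and has at least $\tau/12$ elements.

*Defect at most $k$.* Let $U_0$ be a network space as in the definition of defect. Choose $Z$ for $U_0$ as above, and put $V=(U\cap U_0)[Z]$. This space has codimension at most $k$ in both $U[Z]$ and $U_0[Z]$.

The space $U_0[Z]$ has a basis of vectors with at most $g$ nonzeros. Select at most $k$ of them whose classes form a basis of $U_0[Z]/V$. From each basis vector, subtract the combination of selected vectors that is congruent to it modulo $V$. The resulting vectors span $V$, and each has at most $(k+1)g$ nonzeros. ▲
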